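# How far the randomized row iterative method and its extended variants semiconverge

Claude

*Autonomous unpublished manuscript*

**Summary**

An iteration semiconverges if its error on noisy data first falls and then rises for good. For the randomized row iterative (RRI) method, Wu and Xiang bounded the noise error from above, which does not exclude a second descent. We prove the missing lower bound. For independent, identically distributed sketches with a square integrable noise term, the mean squared error at any step is at least 1/49 of the sum of all its earlier increases. The error curve also lies within a factor $3+\sqrt2$ of a curve with a single valley. For Gaussian sampling the best constants are 1/2 and 3. No constant depends on the matrix, the noise or the initial guess. Examples show that there can still be any number of local minima, and that the lower bound is, apart from its constant, the only restriction on the successive values of the error. The randomized and Gaussian extended Kaczmarz methods obey no such restriction: on suitable ill-conditioned matrices, their mean squared errors pass arbitrarily close to any finite list of positive numbers, in order.

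**KEYWORDS**

extended Kaczmarz method, lower bounds, randomized row iterative method, semiconvergence, sketch-and-project

## 1 | INTRODUCTION

Suppose that a vector $\mathbf x_*\in\mathbb R^n$ is to be recovered from the system

$$A\mathbf x=\mathbf b,\qquad \mathbf b=A\mathbf x_*+\mathbf r,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $\mathbf r$ is a fixed noise vector. In ill-posed problems, iterative solvers for (1) are stopped early. The justification is semiconvergence [1, 2]: once the error has begun to grow, further steps are not expected to repair it. We ask to what extent this is true for the sketch-and-project scheme of Gower and Richtárik [3], which Wu and Xiang [4] call the randomized row iterative (RRI) method.

**The RRI method.** *Fix $\mathbf x^{(0)}$ and a symmetric positive definite matrix $G$. Draw i.i.d. sketching matrices $\Omega_0,\Omega_1,\dots$ with $m$ rows, and set*

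$$\mathbf x^{(k+1)}=\mathbf x^{(k)}+\Xi_k(\mathbf b-A\mathbf x^{(k)}),\qquad \Xi_k=GA^T\Omega_k(\Omega_k^TAGA^T\Omega_k)^\dagger\Omega_k^T.\tag{2}$$

With $G=I$, selecting one row with probability proportional to its squared norm gives the randomized Kaczmarz (RK) method [5]. Taking a standard Gaussian vector for $\Omega_k$ gives the Gaussian Kaczmarz (GK) method.

Wu and Xiang take $\mathbf x_*=\mathbf x_{\rm LS}:=A^\dagger\mathbf b$, so that $\mathbf r\in\mathcal N(A^T)$. They split the error into an iteration error and a noise error, and bound the mean square of the latter by a matrix-dependent multiple of $\sqrt k$. Upper bounds with an error horizon are given for RK by Needell [6], for Gaussian blocks by Rebrova and Needell [7], and for sketch-and-project with a noisy matrix by Gan and Wu [8]. Jiao, Jin and Lu [9] explain the fast initial descent of RK, and Jin and Lu [10] prove a regularizing property of stochastic gradient descent. For consistent systems, Dereziński and Dong [11] obtain residual bounds that are free of the condition number.

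None of these estimates determines the shape of the error curve. The usual splitting does not settle it either. For general noise the two parts can cancel, and we shall see that the noise error need not be monotone. We therefore work directly with the mean squared error and its *accumulated rise*,

$$\mathcal E_k=E\|\mathbf x^{(k)}-\mathbf x_*\|_{G^{-1}}^2,\qquad \mathcal U_k=\sum_{j=0}^{k-1}(\mathcal E_{j+1}-\mathcal E_j)_+ .$$

Our main result is that, whenever $E\|\Xi_0\mathbf r\|^2<\infty$,

$$\mathcal E_k\ge \frac{\mathcal U_k}{49}\qquad\text{and}\qquad \mathcal E_k\ge\frac{\mathcal E_j-\mathcal E_i}{2+\sqrt2}\quad(i\le j\le k).\tag{3}$$

Thus a fixed fraction of every increase is permanent. For Gaussian sampling both denominators can be replaced by 2, and GK shows that 2 is optimal. To our knowledge, no inequality of this kind with an absolute constant was known, even for RK.

In the other direction, every finite nonnegative sequence whose accumulated rise is at most its last term is approximated by a subsequence of an RK error curve. Moreover, the noise error of RK can fall by a factor close to 3/2 any number of times.

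Wu and Xiang also introduce an extended RRI (ERRI) method. It contains Du's form (REK-D) [12] of the randomized extended Kaczmarz method of Zouzias and Freris [13], and a Gaussian version (GEK). For these two methods we show that every finite positive sequence is approximated by a subsequence of an error curve, even with exact data. This is in the spirit of the prescribed convergence curves of Greenbaum, Pták and Strakoš [14] for GMRES, although we do not prescribe the iteration numbers.

Our examples use two known mechanisms. Superposing different time scales produces several minima, as Heckel and Yilmaz [15] showed for gradient descent. Random sampling moves error from fast modes to slow ones, an effect studied in References 9 and 16.

Section 2 proves the lower bounds and Section 3 treats the extended methods. Section 4 contains the examples for the RRI method, and Section 5 concludes.

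We write $\|\cdot\|$ for the Euclidean norm, $\|\mathbf y\|_C^2=\mathbf y^TC\mathbf y$ for $C\succcurlyeq0$, and $t_+=\max\{t,0\}$. For $n$ a power of two, $H_n$ is a Hadamard matrix: its entries are $\pm1$ and $H_n^TH_n=nI$.

## 2 | LOWER BOUNDS FOR RRI

Put $\mathbf e_k=G^{-1/2}(\mathbf x^{(k)}-\mathbf x_*)$ and $\hat A=AG^{1/2}$. Then $\mathcal E_k=E\|\mathbf e_k\|^2$, and (2) becomes

$$\mathbf e_{k+1}=Q_k\mathbf e_k+\boldsymbol\xi_k,\tag{4}$$

where $Q_k=I-(\Omega_k^T\hat A)^\dagger\Omega_k^T\hat A$ is an orthogonal projector and $\boldsymbol\xi_k=(\Omega_k^T\hat A)^\dagger\Omega_k^T\mathbf r$. The noise error is the solution of (4) with $\mathbf e_0=\mathbf 0$. We use only the following properties.

**Assumption 1.** The vector $\mathbf e_0$ is deterministic. The pairs $(Q_k,\boldsymbol\xi_k)$ are independent copies of a pair $(Q,\boldsymbol\xi)$, where $Q$ is symmetric, $0\preccurlyeq Q\preccurlyeq I$ and $E\|\boldsymbol\xi\|^2<\infty$.

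Let $\bar{\mathbf e}_k=E\mathbf e_k$ and $\mathcal V_k=\mathcal E_k-\|\bar{\mathbf e}_k\|^2$. Define

$$B=EQ,\qquad C=B-B^2,\qquad M_t=Q_{t-1}\cdots Q_0,\qquad W_t=E[M_t^TM_t].$$

Each $Q_t$ is a contraction, so $I=W_0\succcurlyeq W_1\succcurlyeq\cdots\succcurlyeq0$. Hence the seminorms $|\mathbf y|_t=(E[\mathbf y^TW_t\mathbf y])^{1/2}$ of a random vector $\mathbf y$ are nonincreasing in $t$. We begin with a variance expansion of a standard type.

**Lemma 1.** *Under Assumption 1, let $\Delta_l=(Q-B)\bar{\mathbf e}_l+\boldsymbol\xi-E\boldsymbol\xi$. Then*

$$\mathcal V_j=\sum_{t=0}^{j-1}|\Delta_{j-1-t}|_t^2,\qquad |\Delta_l-\Delta_{l'}|_t\le\|\bar{\mathbf e}_l-\bar{\mathbf e}_{l'}\|_C.\tag{5}$$

*Proof.* Let $\Delta_l'$ be the copy of $\Delta_l$ formed with $(Q_l,\boldsymbol\xi_l)$. Since $\bar{\mathbf e}_{l+1}=B\bar{\mathbf e}_l+E\boldsymbol\xi$, formula (4) gives

$$\mathbf e_j-\bar{\mathbf e}_j=\sum_{l<j}Q_{j-1}\cdots Q_{l+1}\Delta'_l .$$

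Conditionally on the samples with index greater than $l$, the $l$th term has mean zero and the later terms are fixed. The terms are therefore orthogonal in $L^2$, which proves the identity. The inequality follows from $W_t\preccurlyeq I$ and $E(Q-B)^2=EQ^2-B^2\preccurlyeq C$. ∎

The next lemma concerns the progress of the mean during an arbitrary set of steps.

**Lemma 2.** *Under Assumption 1, fix $k$ and $S=\{s_0<\dots<s_{N-1}\}\subseteq\{0,\dots,k-1\}$. Put*

$$\mathbf u_j=\bar{\mathbf e}_j-\bar{\mathbf e}_k,\qquad \mathbf v_j=\bar{\mathbf e}_j-\bar{\mathbf e}_{j+1},\qquad D=\Big(\sum_{j\in S}\big(\|\mathbf u_j\|^2-\|\mathbf u_{j+1}\|^2\big)\Big)^{1/2}.$$

*Then $\|\mathbf u_j\|_C$ and $\|\mathbf v_j\|_C$ are nonincreasing for $j\le k$, and $\|\bar{\mathbf e}_l-\bar{\mathbf e}_{l'}\|_C\le\|\mathbf u_l\|_C$ for $l\le l'\le k$. Furthermore,*

$$\Big\|\sum_{j\in S}\mathbf v_j\Big\|^2\le D^2,\qquad \sum_{j\in S}\|\mathbf u_j\|_C^2\le\frac{D^2}2,\qquad \sum_{p=0}^{N-1}p^2\|\mathbf v_{s_p}\|_C^2\le\frac{D^2}2,\tag{6}$$

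*and*

$$\sum_{j\in S}\big(\|\bar{\mathbf e}_{j+1}\|^2-\|\bar{\mathbf e}_j\|^2\big)\le-D^2+2\|\bar{\mathbf e}_k\|D.\tag{7}$$

*Proof.* We have $\mathbf v_j=B^j\mathbf v_0$ and $\mathbf u_j=\mathbf v_j+\dots+\mathbf v_{k-1}$. All assertions before (7) can be checked coordinatewise in an orthonormal eigenbasis of $B$. So let $B=\beta\in[0,1]$ and $C=\beta(1-\beta)$ be scalars, and change sign so that $v_0\ge0$. The assertions before (6) are then immediate.

For the first inequality in (6), sum over $p$ the estimate

$$u_{s_p}^2-u_{s_p+1}^2=v_{s_p}^2+2v_{s_p}u_{s_p+1}\ge v_{s_p}^2+2v_{s_p}\sum_{p'>p}v_{s_{p'}}.$$

For the second, use $0\le u_{j+1}\le\beta u_j$ and $1-\beta^2\ge2\beta(1-\beta)$.

The third is trivial if $\beta=0$. Otherwise, for $1\le h\le p$,

$$v_{s_{p-h}}\ge\beta^{-h}v_{s_p}\ge e^{h(1-\beta)}v_{s_p}\ge2h(1-\beta)v_{s_p}.$$

Summing over $h$ gives $p^2\beta(1-\beta)v_{s_p}\le\sum_{p'<p}v_{s_{p'}}$. Multiply by $v_{s_p}$ and sum over $p$. The resulting right-hand side is at most $\frac12(\sum_pv_{s_p})^2\le D^2/2$.

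Finally, the left-hand side of (7) equals $-D^2-2\bar{\mathbf e}_k^T\sum_{j\in S}\mathbf v_j$, so (7) follows from (6). ∎

For a deterministic iteration such as Landweber's, (7) already gives $\mathcal U_k\le\mathcal E_k$. The difficulty lies in the variance, which can build up and later disappear.

### 2.1 | Discrete and general sampling

Assumption 1 holds whenever $\Omega_k$ is drawn from a finite set, with any probabilities and block sizes. No rank condition is needed.

**Theorem 1.** *Under Assumption 1, for all $0\le i\le j\le k$,*

$$\mathcal U_k\le49\,\mathcal E_k\tag{8}$$

*and*

$$\mathcal E_j\le\mathcal E_i+(2+\sqrt2)\,\mathcal E_k.\tag{9}$$

*Proof.* Write $\sigma=\mathcal V_k^{1/2}$, $\mu=\|\bar{\mathbf e}_k\|$ and $\alpha_t=|\Delta_{k-1-t}|_t$ for $0\le t<k$. Then $\sum_t\alpha_t^2=\sigma^2$ and $\mathcal E_k=\mu^2+\sigma^2$. Lemmas 1 and 2 give

$$|\Delta_l|_t\le\alpha_t+\|\mathbf u_l\|_C\qquad(l+t\le k-1).\tag{10}$$

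We first prove (9). By conditioning on $\mathbf e_i$, we may assume that $i=0$. Take $S=\{0,\dots,j-1\}$. By (5), (10), (6) and Minkowski's inequality, $\mathcal V_j\le(\sigma+D/\sqrt2)^2$. Adding (7) and maximizing over $D$, we obtain

$$\mathcal E_j-\mathcal E_0\le\sigma^2+(\sqrt2\sigma+2\mu)D-\tfrac12D^2\le2\sigma^2+2\mu^2+2\sqrt2\,\sigma\mu\le(2+\sqrt2)\mathcal E_k .$$

For (8), let $S=\{s_0<\dots<s_{N-1}\}$ be the set of all $j<k$ with $\mathcal E_{j+1}>\mathcal E_j$. Fix $j\in S$ and an integer $0\le\tau\le j$. For $t>\tau$, the term $|\Delta_{j-t}|_t^2$ of $\mathcal V_{j+1}$ is at most the term $|\Delta_{j-t}|_{t-1}^2$ of $\mathcal V_j$. Hence

$$\mathcal V_{j+1}-\mathcal V_j\le|\Delta_{j-\tau}|_\tau^2+\sum_{t<\tau}\big(|\Delta_{j-t}|_t^2-|\Delta_{j-1-t}|_t^2\big).$$

Apply $x^2-y^2\le2x(x-y)$ to each summand, and then use (5), (10) and the monotonicity in Lemma 2. With $\bar\alpha_\tau=\tau^{-1}\sum_{t<\tau}\alpha_t$ and $\bar\alpha_0=0$, this gives

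$$\mathcal V_{j+1}-\mathcal V_j\le\big(\alpha_\tau+\|\mathbf u_{j-\tau}\|_C\big)^2+2\tau\|\mathbf v_{j-\tau}\|_C\big(\bar\alpha_\tau+\|\mathbf u_{j-\tau}\|_C\big).\tag{11}$$

We choose $\tau$ according to the position of $j$ within $S$. For $j=s_h$, set

$$\tau_h=\lfloor h/9\rfloor,\qquad p_h=h-\tau_h,\qquad \gamma_h=\|\mathbf u_{s_{p_h}}\|_C,\qquad \nu_h=\tau_h\|\mathbf v_{s_{p_h}}\|_C .$$

Since $s_h-\tau_h\ge s_{p_h}\ge0$, the right-hand side of (11) is at most

$$(\alpha_{\tau_h}+\gamma_h)^2+2\nu_h(\bar\alpha_{\tau_h}+\gamma_h).$$

Each value of $\tau_h$ occurs at most nine times, and Hardy's inequality [17] states that $\sum_{\tau\ge1}\bar\alpha_\tau^2\le4\sum_{t\ge0}\alpha_t^2$. Thus

$$\sum_h\alpha_{\tau_h}^2\le9\sigma^2,\qquad\sum_h\bar\alpha_{\tau_h}^2\le36\sigma^2 .$$

The index $p_h$ takes each positive multiple of 8 at most twice, and every other value at most once. Also $\tau_h\le p_h/8$. By monotonicity, each repeated term $\|\mathbf u_{s_{8t}}\|_C^2$ is at most the average of $\|\mathbf u_{s_p}\|_C^2$ over $8t-7\le p\le8t$. Therefore (6) yields

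$$\sum_h\gamma_h^2\le\frac98\cdot\frac{D^2}2=\frac{9D^2}{16},\qquad\sum_h\nu_h^2\le\frac2{64}\cdot\frac{D^2}2=\frac{D^2}{64}.$$

By the Cauchy–Schwarz inequality,

$$\sum_{j\in S}(\mathcal V_{j+1}-\mathcal V_j)\le\Big(3\sigma+\frac{3D}4\Big)^2+\frac D4\Big(6\sigma+\frac{3D}4\Big)=9\sigma^2+6\sigma D+\frac34D^2 .$$

Adding (7), we conclude that

$$\mathcal U_k\le9\sigma^2+(2\mu+6\sigma)D-\tfrac14D^2\le9\sigma^2+(2\mu+6\sigma)^2\le49(\mu^2+\sigma^2).\qquad∎$$

*Remark 1.* The proof does not require $Q$ to be a projector. Theorem 1 therefore covers any constant relaxation parameter in $(0,1]$. It also covers stochastic gradient descent on the rows $\mathbf a_i^T$ of $A$, sampled independently, with a constant step size at most $1/\max_i\|\mathbf a_i\|^2$.

*Remark 2.* The cyclic Kaczmarz method has no such property. Let the $m$ equations describe the lines through the origin of $\mathbb R^2$ at angles $\pi l/m$, $l=1,\dots,m$, and let $\mathbf x^{(0)}=\mathbf x_*=(1,0)^T$. After $k$ sweeps the squared error is $(1-(-\theta)^k)^2$, where $\theta=\cos^m(\pi/m)$. As $m\to\infty$, these values tend to $0,4,0,4,\dots$.

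### 2.2 | Gaussian sampling

Now let $\Omega_k$ be an $m\times q$ matrix with independent standard normal entries. The condition $E\|\boldsymbol\xi\|^2<\infty$ holds if $\mathbf r\in\mathcal R(A)$. It holds for every $\mathbf r$ if $q\le\operatorname{rank}(A)-2$, because the relevant inverse Wishart matrix then has a finite mean.

**Theorem 2.** *Suppose that Gaussian sampling is used and $E\|\boldsymbol\xi\|^2<\infty$. Then, for $0\le i\le j\le k$:*

1. *$\mathcal U_k\le\mathcal E_k+\|\bar{\mathbf e}_k\|^2\le2\mathcal E_k$, and in particular $\mathcal E_j\le\mathcal E_i+2\mathcal E_k$;*
2. *if $\mathbf e_0=\mathbf 0$, then $\mathcal E_j\le\frac32\mathcal E_k$;*
3. *if $\mathbf r\in\mathcal N(A^T)$, then $\mathcal U_k\le\mathcal E_k$, with equality when $\mathbf e_0=\mathbf 0$.*

*Proof.* Write $\mathbf r=\hat A\mathbf c+\mathbf r_N$ with $A^T\mathbf r_N=\mathbf 0$, and put $\mathbf d=\mathbf e_0-\mathbf c$. Then $\boldsymbol\xi=(I-Q)\mathbf c+\boldsymbol\eta$, where $\boldsymbol\eta=(\Omega^T\hat A)^\dagger\Omega^T\mathbf r_N$. The Gaussian arrays $\Omega^T\mathbf r_N$ and $\Omega^T\hat A$ are independent, so $E[\boldsymbol\eta\mid Q]=\mathbf 0$. Consequently

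$$\mathcal E_j=E\|\mathbf c+M_j\mathbf d\|^2+\sum_{t<j}|\boldsymbol\eta|_t^2 .\tag{12}$$

The last sum is nondecreasing in $j$. If $\mathbf r\in\mathcal N(A^T)$, we may take $\mathbf c=\mathbf 0$, and the first term is then nonincreasing. This proves part 3. For parts 1 and 2 it suffices to treat the first term of (12).

Use the right singular vectors of $\hat A$ as a basis. The columns of $\Omega^T\hat A$ are then independent and symmetrically distributed. So the law of $Q$ is invariant under conjugation by diagonal sign matrices. It follows that $B=\operatorname{diag}(\beta_p)$, $W_t$ and $K_t:=E[(Q-B)W_t(Q-B)]$ are all diagonal. Lemma 1, applied to $M_j\mathbf d$, gives

$$E\|\mathbf c+M_j\mathbf d\|^2=\sum_{p=1}^n\Big[(c_p+\beta_p^jd_p)^2+d_p^2\sum_{t<j}(K_t)_{pp}\,\beta_p^{2(j-1-t)}\Big].$$

The accumulated rise is a subadditive and positively homogeneous function of a sequence, so we may treat each summand separately. A summand with $d_p=0$ is constant. After scaling, any other summand has the form

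$$f_j=(c+\beta^j)^2+g_j,\qquad g_j=\sum_{t<j}\kappa_t\beta^{2(j-1-t)},$$

where $\frac12(1-\beta^2)\ge\beta(1-\beta)\ge\kappa_0\ge\kappa_1\ge\dots\ge0$.

For part 1 we must show, for every $S\subseteq\{0,\dots,k-1\}$, that

$$\sum_{j\in S}(f_{j+1}-f_j)\le2(c+\beta^k)^2+g_k.\tag{13}$$

Both sides are affine in $(\kappa_t)_{t<k}$. This sequence is a convex combination of the sequences $\frac12(1-\beta^2)\mathbf 1_{\{t<h\}}$ with $0\le h\le k$. We may thus assume that

$$g_j=\tfrac12(1-\beta^{2j})\quad(j\le h),\qquad g_j=\beta^{2(j-h)}g_h\quad(j\ge h).$$

Put $\lambda=\beta^h$, $\tau=\beta^{k-h}$ and $u_j=\beta^j-\beta^k$. Let $x$ and $D_1$ be the sums of $u_j-u_{j+1}$ and of $u_j^2-u_{j+1}^2$ over $j\in S$ with $j<h$. Let $y$ and $D_2$ be the same sums over $j\in S$ with $j\ge h$. Then

$$0\le x\le1-\lambda,\qquad0\le y\le u_h=\lambda(1-\tau),\qquad D_1\ge x^2+2u_hx,\qquad D_2\ge y^2 .$$

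The last two estimates are the first inequality of (6), applied to $u_j-u_h$ and to $u_j$.

The increments of $(c+\beta^j)^2$ over $S$ sum to

$$-D_1-D_2-2(c+\beta^k)(x+y)\le-D_1-D_2+2(c+\beta^k)^2+\tfrac12(x+y)^2 .$$

The increments of $g_j$ over $j\in S$ with $j<h$ sum to $D_1/2+\lambda\tau x$, and the others are nonpositive. Hence

$$\sum_{j\in S}(f_{j+1}-f_j)-2(c+\beta^k)^2\le x(\lambda\tau-u_h+y)-\tfrac12y^2 .$$

Now $\lambda\tau-u_h=\lambda\tau^2-(1-\tau)u_h\le\lambda\tau^2-(1-\tau)y$. The right-hand side is therefore at most

$$x\lambda\tau^2+x\tau y-\tfrac12y^2\le\tau^2\big(x\lambda+\tfrac12x^2\big)\le\tfrac12\tau^2(1-\lambda^2)=g_k,$$

which proves (13).

For part 2 we have $c=-1$. This time put $\lambda=\beta^j$ and $\tau=\beta^{k-j}$. For any admissible $(\kappa_t)$ we have $g_j\le\frac12(1-\lambda^2)$ and $g_k\ge\tau^2g_j$. Thus

$$g_j-g_k\le\tfrac12(1-\lambda^2)(1-\tau^2)\le\tfrac12(1-\lambda\tau)^2 .$$

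Since $(1-\lambda)^2\le(1-\lambda\tau)^2$, we get $f_j\le\frac32(1-\lambda\tau)^2+g_k\le\frac32f_k$. ∎

To express these bounds as semiconvergence, define

$$\mathcal F_j=\max\Big\{\min_{i\le j}\mathcal E_i,\ \inf_{k\ge j}\mathcal E_k\Big\}.$$

This is the maximum of a nonincreasing and a nondecreasing sequence. It is therefore first nonincreasing and then nondecreasing, although either phase may be absent. Minimizing over $i$ and $k$ in Theorems 1 and 2 gives the following.

**Corollary 1.** *Under Assumption 1, $\mathcal F_j\le\mathcal E_j\le(3+\sqrt2)\mathcal F_j$ for every $j$. For Gaussian sampling, $3+\sqrt2$ can be replaced by 3.*

The same inequalities justify early stopping. Once $\mathcal E_j$ reaches $3+\sqrt2$ times its smallest earlier value, no later iterate improves on that value. For Gaussian sampling the threshold is 3, and Theorem 4 below shows that it cannot be lowered.

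## 3 | THE EXTENDED RRI METHOD AND ITS ERROR CURVES

### 3.1 | The ERRI iteration

We use identity parameter matrices and sketches with one column.

**The REK-D and GEK methods.** *Start from $\mathbf x^{(0)}=\mathbf 0$ and $\mathbf z^{(0)}=\mathbf b$. At each step draw new independent vectors $\hat{\boldsymbol\omega}\in\mathbb R^n$ and $\tilde{\boldsymbol\omega}\in\mathbb R^m$, and set*

$$\mathbf z^{(k+1)}=\mathbf z^{(k)}-\frac{(A\hat{\boldsymbol\omega})^T\mathbf z^{(k)}}{\|A\hat{\boldsymbol\omega}\|^2}A\hat{\boldsymbol\omega},\qquad \mathbf x^{(k+1)}=\mathbf x^{(k)}+\frac{\tilde{\boldsymbol\omega}^T(\mathbf b-\mathbf z^{(k+1)}-A\mathbf x^{(k)})}{\|A^T\tilde{\boldsymbol\omega}\|^2}A^T\tilde{\boldsymbol\omega}.$$

*For REK-D these are coordinate vectors, chosen with probabilities proportional to the squared column and row norms. For GEK they are standard Gaussian vectors.*

In this section $\mathcal E_k=E\|\mathbf x^{(k)}-\mathbf x_{\rm LS}\|^2$. We introduce a family of matrices on which both methods have closed moment equations.

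Let $n$ be a power of two and $A=U\Sigma V^T$. Here $V=H_n/\sqrt n$, and $U$ consists of the first $n$ columns of $H_{2n}/\sqrt{2n}$. Divide the coordinates into consecutive groups $l=0,\dots,L$ of sizes $n_l$. On group $l$, let the diagonal matrix $\Sigma^2$ equal $\mu_l=w_l/n_l$, where

$$w_l>0,\qquad\sum_lw_l=1,\qquad w_0>\tfrac12,\qquad n_0\ge16.\tag{14}$$

Let $\mathbf x_{\rm LS}$ be the first column of $V$, and let $\mathbf b=A\mathbf x_{\rm LS}+\mathbf b_N$ with any $\mathbf b_N\in\mathcal N(A^T)$.

In the coordinates $\mathbf e=V^T(\mathbf x-\mathbf x_{\rm LS})$ and $\boldsymbol\zeta=U^T(\mathbf z-\mathbf b_N)$, one step reads

$$\boldsymbol\zeta^+=\boldsymbol\zeta-\frac{\Sigma\mathbf g\,\mathbf g^T\Sigma\boldsymbol\zeta}{\|\Sigma\mathbf g\|^2},\qquad \mathbf e^+=\mathbf e-\frac{\Sigma\tilde{\mathbf g}\,\tilde{\mathbf g}^T(\Sigma\mathbf e+\boldsymbol\zeta^+)}{\|\Sigma\tilde{\mathbf g}\|^2}.\tag{15}$$

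For GEK, $\mathbf g$ and $\tilde{\mathbf g}$ are independent standard Gaussian vectors. For REK-D both samplings are uniform, and $\mathbf g,\tilde{\mathbf g}$ are independent sign vectors with $E\mathbf g\mathbf g^T=E\tilde{\mathbf g}\tilde{\mathbf g}^T=I$.

Let $\chi_l$ be the average of $g_i^2$ over group $l$, so that $\chi_l=1$ for REK-D. Put

$$\Theta=\sum_lw_l\chi_l,\qquad a_l=E[\chi_l/\Theta],\qquad c_{lp}=E[\chi_l\chi_p/\Theta^2],\qquad h_l=a_l\mu_l .$$

Finally, let $X_l$, $Y_l$ and $Z_l$ be the sums over group $l$ of $Ee_i^2$, $\sqrt{\mu_l}\,E[e_i\zeta_i]$ and $E\zeta_i^2$. Then $\mathcal E_k$ is the value of $\sum_lX_l$ at step $k$. Initially $(X_0,Y_0,Z_0)=(1,-\mu_0,\mu_0)$, and all other triples vanish.

**Lemma 3.** *Under (14), one step of either method gives*

$$\begin{aligned}Z_l^+&=(1-2h_l)Z_l+w_l\sum_pc_{lp}\mu_pZ_p,\\ Y_l^+&=(1-h_l)^2Y_l-h_lZ_l^+,\\ X_l^+&=(1-2h_l)X_l-2a_l(1-h_l)Y_l+w_l\sum_pc_{lp}R_p,\end{aligned}\tag{16}$$

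*where $R_p=\mu_pX_p+2(1-h_p)Y_p+Z_p^+\ge0$. Moreover, $\mathcal E_k\to0$, and $\mathcal E_{k+1}-\mathcal E_k\le3/n_0$ for all $k$.*

*Proof.* We have $\Theta=\|\Sigma\mathbf g\|^2$. For both methods, $E[\mathbf g\mathbf g^T/\Theta]$ and $E[\chi_l\mathbf g\mathbf g^T/\Theta^2]$ are diagonal, with entries $a_p$ and $c_{lp}$ on group $p$. The same holds for $\tilde{\mathbf g}$.

Squaring the first formula in (15) and summing over a group gives $Z_l^+$. This half step multiplies $Y_l$ by $1-h_l$. Hence $R_p$ is the mean squared norm of the part of $\Sigma\mathbf e+\boldsymbol\zeta^+$ in group $p$. Expanding the second formula in (15) now gives $Y_l^+$ and $X_l^+$.

The Pythagorean theorem applied to (15) yields

$$\sum_lZ_l^+=\sum_l(1-h_l)Z_l,\qquad\sum_lX_l^+=\sum_l(1-h_l)X_l+\sum_la_lZ_l^+ .$$

Since $0<h_l\le1$, both sums tend to zero, and $\sum_lZ_l\le\mu_0\le1/n_0$ at every step. Also $a_l\le2E[\chi_l/\chi_0]\le2n_0/(n_0-2)<3$, which gives the bound on the increments. ∎

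### 3.2 | Arbitrary error patterns

**Theorem 3.** *Consider either REK-D or GEK. For any $t_1,\dots,t_L>0$ and $\varepsilon>0$, there are a matrix $A\in\mathbb R^{2n\times n}$ of full column rank, a unit vector $\mathbf x_{\rm LS}$ and indices $k_1<\dots<k_L$ such that*

$$|\mathcal E_{k_l}-t_l|<\varepsilon,\qquad l=1,\dots,L,$$

*for every $\mathbf b\in A\mathbf x_{\rm LS}+\mathcal N(A^T)$.*

*Proof.* Fix a power of two $n_0\ge16$ with $3/n_0<\varepsilon$. By induction on $J$, we construct a matrix of the above form with $J+1$ groups, and indices $i_1<j_1<\dots<i_J<j_J$, such that

$$\mathcal E_{i_l}<\min_pt_p,\qquad\mathcal E_{j_l}>\max_pt_p\qquad(l\le J).\tag{17}$$

For $J=0$, take one group of size $n_0$. Suppose that (17) holds for $J-1$. Since $\mathcal E_k\to0$, there is a later index $i_J$ with $\mathcal E_{i_J}<\min_pt_p$. Append a group of size $n_J=\nu$ and weight $w_J=w$, and multiply the old weights by $1-w$. Restrict $w$ to an interval $[0,w_*]$, with $w_*>0$, on which the weight of group 0 still exceeds 1/2.

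The coefficients and initial values of (16) extend continuously to the compact set

$$(w,1/\nu)\in[0,w_*]\times\{0,1,\tfrac12,\tfrac13,\dots\},$$

where $\nu=\infty$ means $\chi_J=1$ and $\mu_J=0$. For REK-D this is clear. For GEK, $\chi_J\to1$ in probability as $\nu\to\infty$. The integrands defining $a_l$ and $c_{lp}$ are bounded in $L^2$, because $\Theta\ge\chi_0/2$, the $\chi_l$ are independent with uniformly bounded fourth moments, and $E\chi_0^{-4}<\infty$. This gives the continuity. Each $\mathcal E_k$ is a polynomial in these quantities, and so it is uniformly continuous on the same set.

At $w=0$ the new triple stays zero, and the old recursion is recovered for every $\nu$. We can therefore fix $w>0$ so small that all strict inequalities obtained up to step $i_J$ hold for every $\nu$.

Now take $\nu=\infty$. The quantities $X_l$, $Z_l$ and $R_l$ remain nonnegative by continuity. Since $\mu_J=h_J=0$, formula (16) shows that $Y_J$ stays zero, and that $Z_J\ge wc_{J0}\mu_0^2$ from the first step on. Each step thus increases $X_J$ by at least $w^2c_{JJ}c_{J0}\mu_0^2>0$.

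Hence $\mathcal E_{j_J}>\max_pt_p$ for some $j_J>i_J$. This inequality persists for all large finite $\nu$. Choose such a $\nu$ for which the total dimension is a power of two. The induction is complete.

With $J=L$, let $k_l$ be the first index after $i_l$ at which $\mathcal E_k\ge t_l$. Then $i_l<k_l\le j_l$, and Lemma 3 gives $t_l\le\mathcal E_{k_l}<t_l+\varepsilon$. ∎

For example, on a consistent system the mean squared error can alternate any given number of times between values below $10^{-6}$ and values above $10^6$. Neither (3) nor Corollary 1 holds for these methods with any absolute constant.

## 4 | EXTREMAL EXAMPLES

We return to the RRI method, with $G=I$, and show how far the results of Section 2 can be improved.

**Case 1: One large hump.**

**Theorem 4.** *For each of RK and GK and every $\varepsilon>0$, there are a nonsingular system (1), an initial guess and indices $j<k$ with*

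$$\mathcal E_0=1,\qquad\mathcal E_j>3-\varepsilon,\qquad|\mathcal E_k-1|<\varepsilon .$$

*With $\mathbf e_0=\mathbf 0$ instead, one has $\mathcal E_j>\frac32-\varepsilon$ and $|\mathcal E_k-1|<\varepsilon$. In particular, the constants 2 and 3/2 in Theorem 2 and the constant 3 in Corollary 1 are optimal.*

*Proof.* Let $A_n=H_n\Sigma$ with $\Sigma=\operatorname{diag}(n^{1/4},1,\dots,1)$. Then $Q=I-\mathbf y\mathbf y^T$ with $\mathbf y=\Sigma\mathbf g/\|\Sigma\mathbf g\|$. For RK, $\mathbf g^T$ is a uniformly chosen row of $H_n$. For GK, $\mathbf g$ is standard Gaussian.

In both cases $E[\mathbf y\mathbf y^T]$ and $E[y_1^2\mathbf y\mathbf y^T]$ are diagonal. In each matrix the last $n-1$ diagonal entries are equal, and hence at most $1/(n-1)$. Put $\mu=Ey_1^2$ and $\mu'=Ey_1^4$. From

$$y_1^2=\frac{\sqrt n\,g_1^2}{\sqrt n\,g_1^2+g_2^2+\dots+g_n^2}$$

we see that $\mu$ is of order $n^{-1/2}$ and $\mu'=O(1/n)$.

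Let $\mathbf d$ be the first coordinate vector, $\phi_j=E\|M_j\mathbf d\|^2$ and $\psi_j=E(\mathbf d^TM_j\mathbf d)^2$. Since $\|M_j\mathbf d\|\le1$,

$$\phi_j-\phi_{j+1}\le\mu\psi_j+\frac1{n-1},\qquad\psi_{j+1}\le(1-2\mu+\mu')\psi_j+\frac1{n-1}.$$

Summing the second inequality gives $(2\mu-\mu')\sum_{l<j}\psi_l\le1+j/(n-1)$. Summing the first then gives

$$\phi_j\ge1-\frac{\mu}{2\mu-\mu'}\Big(1+\frac j{n-1}\Big)-\frac j{n-1}.$$

Thus $\phi_j\ge\frac12-o(1)$ and $(1-\mu)^j=o(1)$ as $n\to\infty$, uniformly for $n^{2/3}\le j\le n^{3/4}$. For fixed $n$ we have $\phi_k\to0$, because $E[\mathbf y\mathbf y^T]$ is positive definite.

Take $\mathbf r=-A_n\mathbf d$ and $\mathbf e_0=a\mathbf d$. Then $\mathbf e_j=-\mathbf d+(1+a)M_j\mathbf d$, so

$$\mathcal E_j=1-2(1+a)(1-\mu)^j+(1+a)^2\phi_j.\tag{18}$$

This curve starts at $a^2$, is at least $1+\frac12(1+a)^2-o(1)$ in the above range of $j$, and tends to 1. Choose $a=1$ and $a=0$. ∎

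**Case 2: Prescribed values with noise in $\mathcal N(A^T)$.** By (8), every finite subsequence $t_0,\dots,t_L$ of an RK error curve satisfies $\sum_l(t_l-t_{l-1})_+\le49\,t_L$. The converse holds up to the constant, already in the setting of Reference 4.

**Theorem 5.** *Let $t_0,\dots,t_L\ge0$ satisfy $\sum_{l=1}^L(t_l-t_{l-1})_+\le t_L$, and let $\varepsilon>0$. There are a system of full column rank with $\mathbf x_*=\mathbf x_{\rm LS}$ and indices $0=k_0<\dots<k_L$ such that RK, started from zero, has $|\mathcal E_{k_l}-t_l|<\varepsilon$ for all $l$.*

*Proof.* For $1\le l\le L$, put $x_{*,l}^2=(t_{l-1}-t_l)_+$ and $\eta_l^2=(t_l-t_{l-1})_+$. Put $x_{*,L+1}^2=t_L-\sum_{l\le L}\eta_l^2$ and $\eta_{L+1}=0$. With $\Sigma=\operatorname{diag}(\theta,\dots,\theta^{L+1})$, take

$$A=\begin{pmatrix}\Sigma\\\Sigma\end{pmatrix},\qquad\mathbf r=\begin{pmatrix}\Sigma\boldsymbol\eta\\-\Sigma\boldsymbol\eta\end{pmatrix}\in\mathcal N(A^T).$$

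A step selects coordinate $l$ with probability $\pi_l$ proportional to $\theta^{2l}$, and sets its error to $\pm\eta_l$. Hence

$$\mathcal E_k=\sum_{l=1}^{L+1}\Big[(1-\pi_l)^kx_{*,l}^2+\big(1-(1-\pi_l)^k\big)\eta_l^2\Big].$$

In particular $\mathcal E_0=t_0$. For $l\ge1$ set $k_l=\lceil\theta^{1-2l}\rceil$. As $\theta\to0$,

$$\mathcal E_{k_l}\to\sum_{p\le l}\eta_p^2+\sum_{p>l}x_{*,p}^2=t_l.\qquad∎$$

For instance, the sequence $1,\,1+\frac1N,\,1,\dots,1+\frac1N,\,1$ with $N$ humps is admissible. So the number of local minima is unbounded.

**Case 3: Many humps of fixed relative height.** With noise in $\mathcal R(A)$, the humps need not become shallow as their number grows.

**Theorem 6.** *For every $L$ and $\varepsilon>0$, there are a nonsingular system (1) and indices $0=k_0<j_1<k_1<\dots<j_L<k_L$ such that RK with $\mathbf e_0=\mathbf 0$ satisfies*

$$\mathcal E_{j_l}>\big(\tfrac32-\varepsilon\big)\max\{\mathcal E_{k_{l-1}},\mathcal E_{k_l}\},\qquad l=1,\dots,L.$$

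*Proof.* Let $F(j)$ be the RK curve (18) with $a=0$. Then $F(0)=0$, $0\le F\le4$ and $F(j)\to1$. Fix a small $\delta>0$. The variance of a binomial variable $J$ is at most its mean. By Chebyshev's inequality, we can therefore choose $n$ large, $s=n^{0.7}$, and then $s'>s+1$, such that

- $EF(J)\ge\frac32-\delta$ whenever $EJ\in[s,s+1]$;
- $EF(J)\le1+\delta$ whenever $EJ\in[s',s'+1]$.

Take $A=\operatorname{diag}(\theta A_n,\dots,\theta^LA_n)$, and let the $l$th block of $\mathbf r$ be $-\Lambda^l\theta^lA_n\mathbf d$. RK selects block $l$ with probability $\pi_l$ proportional to $\theta^{2l}$. Consequently

$$\mathcal E_k=\sum_{l=1}^L\Lambda^{2l}\,EF(J_{k,l}),\qquad J_{k,l}\sim\operatorname{Binomial}(k,\pi_l).$$

Set $j_l=\lceil s/\pi_l\rceil$ and $k_l=\lceil s'/\pi_l\rceil$. The blocks before $l$ contribute at most $4\Lambda^{2l}/(\Lambda^2-1)$. At step $k_l$, a block $p>l$ contributes at most $4\Lambda^{2p}k_l\pi_p$, which tends to zero with $\theta$.

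Choose first $\Lambda$ large and then $\theta$ small. The indices are then correctly ordered, and

$$\mathcal E_{j_l}\ge\big(\tfrac32-\delta\big)\Lambda^{2l},\qquad\mathcal E_{k_l}\le(1+2\delta)\Lambda^{2l}.$$

The assertion follows for $\delta$ small enough. ∎

## 5 | CONCLUSIONS

Under Assumption 1, the RRI method semiconverges in mean square up to an absolute constant, and its error is bounded below by a fixed fraction of its accumulated rise. A literal single valley cannot be guaranteed, even for RK with noise orthogonal to the range. For Gaussian sampling the constants are optimal, as the case $q=1$ shows. For REK-D and GEK the property fails completely when the matrix may be arbitrarily large and ill-conditioned.

We have not determined the best constants for general sampling. The best constant in (8) lies between 2 and 49, and the best coefficient of $\mathcal E_k$ in (9) lies between 2 and $2+\sqrt2$. All results concern mean squared errors rather than individual runs.
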